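# Contextual Optimization with Gaussian Mixtures: Lower Bounds for Predict-Then-Optimize and an Exponential Gap to Integrated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoon et al. (2025) fit a $K$-component Gaussian mixture to a context in $\mathbb R^Q$ and an outcome in $\mathbb R^R$, and then optimize against the fitted conditional distribution. With known density estimators, $\tilde O(K(Q+R)^2)$ observations suffice for this approach. We determine how far this number can be reduced. We work in the worst case over mixtures and bounded losses, average the regret over the context, and fix a small target regret.

First, no method that forms its forecast without seeing the loss can save more than logarithmic factors, provided that $K$, $Q$ and $R$ exceed thresholds polylogarithmic in $KR$. This holds for forecasts of any form, for any ambiguity set around the forecast, and for a binary decision whose loss may depend on the context. Without an ambiguity set, it also holds for context-free losses with polynomially many decisions.

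Second, an exponential-time method that uses the loss to select its forecast needs only $O(KQ^2\log(2KQ))$ observations for a binary decision, whatever the value of $R$. For $K\ge2$ and $Q\gtrsim\log K$, we find the optimal sample size for every finite number of decisions, up to logarithmic factors. When $K=Q$ and $R=e^{\Theta(Q)}$, the two paradigms can therefore require $e^{\Omega(Q)}$ and $O(Q^3\log Q)$ observations, although the model is correctly specified.

## 1. Introduction

Many operational decisions are made after side information is observed but before the uncertainty is resolved. The decision maker sees a context $s\in\mathbb R^Q$, chooses $x\in\mathcal X$, and incurs a loss that depends on an outcome $\xi\in\mathbb R^R$. This leads to the contextual optimization problem
$$\min_{x\in\mathcal X}\ V(x,s),\qquad V(x,s):=\mathbb E[\ell(x,s,\xi)\mid s].\tag{1}$$
The loss $\ell$ is known, while the distribution of $(s,\xi)$ is available only through $N$ independent observations.

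A common solution is to forecast the distribution of $\xi$ given $s$ and pass the forecast to an optimization model. Kernel forecasts need a sample size exponential in $Q$. Yoon et al. (2025) avoid this by assuming that $(s,\xi)$ follows a Gaussian mixture (GM) with $K$ components. They develop plug-in, flow-based, distributionally robust and reweighting methods, and note that a GM can be learned from $\tilde O(K(Q+R)^2/\epsilon^2)$ observations.

This bound contains a cost that kernel methods do not pay: it grows quadratically with the outcome dimension $R$. One might expect the cost to be avoidable, because a useful forecast need not be close to the truth in total variation. Without a context, the empirical distribution settles a binary decision with $O(\epsilon^{-2})$ observations in any dimension. We therefore ask whether the GM assumption permits a sample size that is polynomial in $K$ and $Q$ and independent of $R$.

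The answer depends on whether the forecast may be chosen using the loss. Our contributions are as follows, with regret averaged over the context and $\Lambda:=\log(3KR)$.

1. **A lower bound for all loss-blind forecasts.** If $K,Q\gtrsim\Lambda$ and $R\gtrsim\Lambda^4$, every predict-then-optimize method, robustified or not, needs $\Omega(KR^2/\Lambda^9)$ observations to reach a small constant regret (Theorem 1). The hard mixtures have centered, well-conditioned components and nearly equal weights. The hard problem is a binary decision with a context-dependent loss. For plug-in methods, we also give a context-free loss.

2. **The role of the mixture.** For one Gaussian, a suitable loss-blind forecast has a sample size bounded independently of $R$ (Proposition 2). For two Gaussians and $\log R\lesssim Q\le R$, every such forecast needs $\Omega(QR/\log^4R)$ observations on some context-dependent loss (Theorem 2).

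3. **Optimal integrated learning.** Suppose that $|\mathcal X|\le2^b$, $K\ge2$ and $Q\gtrsim\log K$. At a small fixed regret, the optimal sample size over all methods is
$$\tilde\Theta\Big(K\big[Q^2+Q\min\{b,R\}+\min\{b,R^2\}\big]\Big)$$
(Proposition 1 and Theorems 3 and 4). The upper bound needs no separation, conditioning or weight assumptions. It is not computationally efficient.

Thus, in the range of item 1, a loss-blind forecast needs as much data for one binary decision as an unrestricted method needs for arbitrarily many decisions, up to logarithmic factors.

### 1.1 Literature Review

**Contextual optimization.** Sadana et al. (2025) distinguish sequential learning and optimization (Bertsimas and Kallus 2020, Kannan et al. 2025) from integrated methods, which train on the downstream loss (Donti et al. 2017, Elmachtoub and Grigas 2022, Raeth and Ludwig 2026). Yoon et al. (2025) place their work in the first class.

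The closest theoretical comparisons favor that class when the model is correct. Hu et al. (2022) obtain faster rates for plug-in methods in linear problems. Elmachtoub et al. (2023) prove that estimate-then-optimize asymptotically dominates integrated estimation in smooth, well-specified models. Loss-aware corrections are also known to help in particular small-sample problems (Liyanage and Shanthikumar 2005). Our results concern the sample size needed before the asymptotic regime begins, so they do not contradict these comparisons. We know of no earlier exponential separation from all loss-blind forecasts in a correctly specified GM model.

**Learning Gaussian mixtures.** Ashtiani et al. (2020) show that learning a GM in total variation takes $\tilde\Theta(K(Q+R)^2/\epsilon^2)$ observations. Their lower bound does not apply to forecasts used for decisions, as the empirical distribution shows. Our algorithm borrows their compression strategy of guessing which observations came from each component and validating the resulting candidates. We validate policies rather than densities, and never encode an outcome covariance. The scenario generator inside the algorithm combines residual-based scenarios (Kannan et al. 2025) with the variance correction used in unbiased estimation of normal probabilities (Kolmogorov 1950).

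**Simulation without learning.** Our lower bounds show that one cannot even simulate a single draw from the conditional distribution. The closest problem is sample amplification (Axelrod et al. 2022), where producing additional samples can be much easier than learning. There, the samples have the same law as the data. Here, the difficulty comes from the new context. Our analysis treats the hidden labels as a high-temperature spin system and uses the Gaussian linearization employed by Bauerschmidt and Bodineau (2019).

### 1.2 Paper Structure and Notation

Section 2 defines the methods and gives two baseline guarantees. Section 3 presents the lower bounds for sequential methods. Section 4 treats unrestricted methods. Proofs are in the appendices.

**Notation.** The letters $C$ and $c$ denote sufficiently large and sufficiently small positive universal constants, which may change between occurrences. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$. The Gaussian law is $\mathbb N(\mu,\Sigma)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(3KQR/\epsilon)$. We use standard Gaussian norm, spectral norm and sample covariance bounds as in Vershynin (2012).

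## 2. Contextual Optimization with Loss-Blind Forecasts

### 2.1 Sequential Methods

An *instance* consists of:

- a GM distribution $\mathbb M=\sum_k\omega_k\mathbb N(\mu_k,\Sigma_k)$ on $\mathbb R^{Q+R}$, with at most $K$ components and $\Sigma_k\succ0$;
- a decision set with $|\mathcal X|\le2^b$, where $b\ge1$ is an integer;
- a measurable loss $\ell(x,s,\xi)\in[0,1]$.

The loss is *context-free* if it does not depend on $s$. The instance is *regular* if
$$\|\mu_k\|\le1,\qquad \alpha I\preceq\Sigma_k\preceq2I,\qquad \omega_k\ge\frac1{2K}$$
for every component, where $\alpha>0$ is a universal constant fixed in Appendix B. Regular instances satisfy the conditions that Assumptions (A)–(C) of Yoon et al. (2025) place on the loss and the true mixture. All our lower bounds use regular instances, and none of our upper bounds needs regularity.

A *method* maps the data and the loss to a policy $\pi:\mathbb R^Q\to\mathcal X$, possibly at random. The regret of a policy is
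$$\operatorname{Reg}(\pi):=\mathbb E_s\Big[V(\pi(s),s)-\min_xV(x,s)\Big].$$

**Definition 1.** A *loss-blind forecast* is a probability distribution $\hat{\mathbb P}_s$ on $\mathbb R^R$ that depends measurably on the data, the context and independent randomness, but not on the loss. A method is *sequential* if
$$\pi(s)\in\arg\min_{x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal P_s}\mathbb E_{\xi\sim\mathbb P}[\ell(x,s,\xi)],\tag{2}$$
where the ambiguity set $\mathcal P_s$ contains a loss-blind forecast $\hat{\mathbb P}_s$. The set itself may depend on the loss. The method is *plug-in* if $\mathcal P_s=\{\hat{\mathbb P}_s\}$.

The forecast need not be a GM. The definition covers the single-stage methods of Yoon et al. (2025): fitted mixtures, likelihood-trained flows, nonnegative reweightings of the data, and Wasserstein balls around any of these. The radius may be tuned on the decision loss.

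Let $N_{\rm seq}(\epsilon)$ be the smallest $N$ for which some sequential method has expected regret at most $\epsilon$ on every instance. Define $N_{\rm all}(\epsilon)$ in the same way for arbitrary methods. Throughout, $\epsilon\in(0,1)$. Density estimation gives the following baseline.

**Proposition 1 (consequence of Ashtiani et al. 2020).** *A plug-in method has expected regret at most $\epsilon$ with $\tilde O(K(Q+R)^2/\epsilon^2)$ observations.*

### 2.2 A Single Gaussian

For $K=1$, a better forecast is available. Take $n\ge2Q+4$ observations and let $X$ have rows $(1,s_i^\top)$. Define
$$a(s):=X(X^\top X)^{-1}\binom1s,\qquad h(s):=\|a(s)\|^2.$$
Let the columns of $U\in\mathbb R^{n\times M}$, where $M=n-Q-1$, be an orthonormal basis of $\ker X^\top$, chosen as a function of $X$. Set
$$\hat\xi_j(s):=\sum_{i=1}^n\Big(a_i(s)+\sqrt{(1-h(s))_+}\,U_{ij}\Big)\xi_i,\qquad \hat V(x,s):=\frac1M\sum_{j=1}^M\ell(x,s,\hat\xi_j(s)).\tag{3}$$
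Each scenario is the least-squares prediction plus a shrunken residual. When $h(s)\le1$, the shrinkage exactly offsets the noise in the prediction.

**Proposition 2.** *If $\mathbb M$ is Gaussian and $s$ is a fresh context, then*
$$\mathbb E\max_x|\hat V(x,s)-V(x,s)|\le C\sqrt{\frac{Q\min\{b,R\}+b}{n}}.$$
*The plug-in method that minimizes $\hat V$ has expected regret at most twice this bound.*

A binary decision thus needs only $O(Q/\epsilon^2)$ observations. We next show that no such forecast exists for mixtures.

## 3. Lower Bounds for Sequential Methods

### 3.1 Sample Size Requirements

**Theorem 1.** *Let $\Lambda=\log(3KR)$, and suppose that*
$$K,Q\ge C\Lambda,\qquad R\ge C\Lambda^4,\qquad N\le c\,\frac{KR^2}{\Lambda^9}.$$

*(i) Every sequential method has expected regret at least $4/5$ on some regular instance with $|\mathcal X|=2$.*

*(ii) Every plug-in method has expected regret at least $2/5$ on some regular instance with a context-free loss and $\log_2|\mathcal X|\le C\Lambda$.*

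*In both cases, all components have mean zero.*

A dependence on $R$ appears already with two components.

**Theorem 2.** *Let $K=2$, $R\ge2$ and $C\log R\le Q\le R$. If $N\le cQR/\log^4R$, every sequential method has expected regret at least $4/5$ on some regular instance with $|\mathcal X|=2$.*

**Remark 1.** Yoon et al. (2025) state their guarantees at a fixed context. A lower bound on the average regret also holds at some fixed context, and freezing that context gives a loss of their form $\ell(x,\xi)$.

### 3.2 The Hard Mixtures

Split the outcome into two vectors $u\in\mathbb R^p$ and $v\in\mathbb R^r$. For $\Delta\in\mathbb R^{p\times r}$ with $\|\Delta\|<1$, let $\mathbb G_\Delta$ be the centered Gaussian whose density relative to the standard Gaussian is
$$\frac{\exp(u^\top\Delta v)}{z(\Delta)},\qquad z(\Delta):=\det(I-\Delta\Delta^\top)^{-1/2}.$$
For a signal level $\lambda$, define
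$$\mathcal C:=\Big\{\Delta:\ \|\Delta\|\le\tfrac1\lambda,\ \big|\|\Delta\|_F-\sqrt\lambda\big|\le\tfrac1\lambda\Big\},$$
$$A(\Delta):=\Big\{(u,v):\ \|u\|^2\le4p,\ \|v\|^2\le4r,\ |u^\top\Delta v|\ge\tfrac\lambda2\Big\}.$$
Most draws from $\mathbb G_\Delta$ or $\mathbb G_{-\Delta}$ fall in $A(\Delta)$. Mixing the two signs cancels the cross-covariance that would otherwise reveal $\Delta$.

Let $f_1,\dots,f_m$ be positive densities for a context variable $t$, and put $w_k(t):=f_k(t)/\sum_jf_j(t)$. For $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_m)\in\mathcal C^m$, the *block* $\mathbb B_{\boldsymbol\Delta}$ generates $(t,u,v)$ in two steps:

1. Draw a label $k$ with probability proportional to $z(\Delta_k)$, and an independent uniform sign $\sigma$.
2. Draw $t\sim f_k$ and $(u,v)\sim\mathbb G_{\sigma\Delta_k}$ independently.

We assume that
$$\lambda\ge C,\qquad C(\lambda^3+\log r)\le p\le r,\qquad m\le r,\qquad 1\le n\le\frac{c\,pr}{(\lambda\log r)^4}.\tag{4}$$

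**Proposition 3.** *Under (4), there is a prior $\Pi$ on $\mathcal C^m$ with the following property. Draw $\boldsymbol\Delta\sim\Pi$ and then $n$ independent observations $\mathcal D=(t_i,u_i,v_i)_{i\le n}$ from $\mathbb B_{\boldsymbol\Delta}$. With probability at least $0.99$ over $\mathcal D$, for all $k$ and all $(u,v)$ with $\|u\|^2\le4p$ and $\|v\|^2\le4r$,*
$$\Pr\big((u,v)\in A(\Delta_k)\mid\mathcal D\big)\le96\sum_{i=1}^na_i^2\,w_k(t_i)+4e^{-\lambda/512},\tag{5}$$
*where $a_i:=(u^\top u_i)(v^\top v_i)/(pr)$. Moreover, $\sum_ia_i^2\le272$.*

Inequality (5) says that, up to a constant factor, a forecaster can hit the regions $A(\Delta_k)$ only as well as it would by replaying past outcomes. We choose the $f_k$ so that each context points to a small random subset of the labels. With $m$ logarithmic in $n$, no past context puts much weight on the subset selected by a new context. Every loss-blind forecast then misses the region where the new outcome falls.

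## 4. Integrated Learning and Optimization

### 4.1 Selecting the Forecast with the Loss

If the component labels were known, we could apply (3) to each component. Only a few labels are needed, and their number is bounded independently of $R$. We can therefore enumerate the possibilities and let the loss choose among them.

Fix $\eta\in(0,1)$. Let $\mathcal N$ be a family of Gaussians that forms an $\eta$-net, in total variation, of the Gaussians on $\mathbb R^Q$ with $\|\mu\|\le1$ and $I/2\preceq\Sigma\preceq2I$. On this set, Pinsker's inequality bounds total variation by $C(\|\mu-\mu'\|+\|\Sigma-\Sigma'\|_F)$. Hence we can take $\log|\mathcal N|\le CQ^2\log(2Q/\eta)$.

> **Algorithm 1: Loss-based selection of a forecast**
>
> Set $n=\lceil C(Q\min\{b,R\}+b)/\eta^2\rceil$ and $N_1=\lceil8Kn/\eta\rceil$.
>
> 1. Enumerate all *candidates*. A candidate specifies, for each $k\in[K]$, a set $I_k\subseteq[N_1]$ of size $n$, a member of $\mathcal N$, and a weight $\hat\omega_k\in[0,1]$ that is a multiple of $\eta/K$.
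> 2. Compute $\hat V_k$ by applying (3) to the observations in $I_k$.
> 3. Let $\bar s_k$ and $\hat S_k$ be the sample mean and covariance of the contexts in $I_k$. Let $\hat f_k$ be the density of the chosen member of $\mathcal N$ after the map $y\mapsto\bar s_k+\hat S_k^{1/2}y$.
> 4. Associate with the candidate the policy $\pi(s)\in\arg\min_x\sum_k\hat\omega_k\hat f_k(s)\hat V_k(x,s)$.
> 5. Return the candidate policy with the smallest average loss on observations $N_1+1,\dots,N$.

**Theorem 3.** *With $\eta=c\epsilon$, Algorithm 1 has expected regret at most $\epsilon$ on every instance, provided that*
$$N\ge CK\left(\frac{Q^2}{\epsilon^2}+\frac{Q\min\{b,R\}+b}{\epsilon^4}\right)\log\frac{2KQb}{\epsilon}.$$

The returned policy still optimizes against a weighted set of scenarios. It escapes Theorem 1 because Step 5 uses the loss to select those scenarios.

**Remark 2.** If $\mathcal X\subset\mathbb R^d$ has diameter $\overline D$ and the loss is $L$-Lipschitz in $x$, Theorem 3 applies to a net of $\mathcal X$ with $b=O(d\log(2+L\overline D/\epsilon))$.

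### 4.2 Optimality

**Theorem 4.** *Let $K\ge2$, $Q\ge C\log K$ and $\epsilon\le c$. Any method with expected regret at most $\epsilon$ on all regular instances with context-free losses needs*
$$N\ge\frac{cK}{\epsilon^2}\Big(Q^2+Q\min\{b,R\}+\min\{b,R^2\}\Big).$$

**Corollary 1.** *Fix $\epsilon\le c$. If $K,Q\ge C\Lambda$ and $R\ge C\Lambda^4$, then for every $b\ge1$,*
$$N_{\rm seq}(\epsilon)=\tilde\Theta\big(K(Q+R)^2\big),\qquad N_{\rm all}(\epsilon)=\tilde\Theta\Big(K\big[Q^2+Q\min\{b,R\}+\min\{b,R^2\}\big]\Big).$$
*In particular, if $b=1$, $K=Q$ is large and $R=\lceil e^{cQ}\rceil$, then $N_{\rm seq}(\epsilon)=e^{\Omega(Q)}$ and $N_{\rm all}(\epsilon)=O(Q^3\log Q)$.*

By Theorem 1(ii) and Theorem 3 with $b=O(Q)$, the same exponential gap separates plug-in methods from Algorithm 1 on context-free losses.

## 5. Concluding Remarks

In the range of Corollary 1, fitting the whole mixture with an optimal density estimator is the best sequential strategy in the worst case, up to logarithmic factors. Flows, reweighting and ambiguity sets cannot remove its quadratic dependence on the outcome dimension. Selecting the forecast with the loss removes that dependence entirely for any fixed number of decisions.

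These are worst-case statistical results, and the constants are not optimized. The hard losses are built from quadratic regions adapted to the mixture, so more restricted loss classes may be easier. Three questions remain open: whether the $\epsilon^{-4}$ in Theorem 3 can be replaced by $\epsilon^{-2}$, the exact order of $N_{\rm seq}$ when $2\le K\ll\log R$, and whether an efficient algorithm can match Theorem 3 for fixed $K$.

## Appendix A: Proofs of Section 2

Let $f$ be the joint density and set $W(x,s):=\int\ell(x,s,\xi)f(s,\xi)\,d\xi$. Then $\operatorname{Reg}(\pi)=\int[W(\pi(s),s)-\min_xW(x,s)]\,ds$. If $\pi(s)$ minimizes some function $\hat W(\cdot,s)$, it follows that
$$\operatorname{Reg}(\pi)\le2\int\max_x|\hat W(x,s)-W(x,s)|\,ds.\tag{6}$$

**Proof of Proposition 1.** Ashtiani et al. (2020) prove that a mixture of $K$ Gaussians in $\mathbb R^d$ can be estimated within $L^1$ distance $\epsilon$, with probability $1-\delta$, from $Kd^2\epsilon^{-2}\operatorname{polylog}(Kd/(\epsilon\delta))$ observations. Apply this with accuracy $\epsilon/4$ and $\delta=\epsilon/2$, and use the conditional distribution of the estimate $\hat f$ as the forecast. By (6), the regret is at most $2\|\hat f-f\|_1$. It is also at most $1$, so its expectation is at most $\epsilon$. ∎

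**Proof of Proposition 2.** Under a joint Gaussian, $\xi=\mu(s)+\Sigma^{1/2}\zeta$, where $\mu$ is affine and $\zeta$ is standard Gaussian and independent of $s$. Condition on $X$ and the fresh context, and first suppose that $h=h(s)\le1/2$.

We have $a^\top X=(1,s^\top)$, $U^\top X=0$ and $U^\top a=0$. Therefore
$$\hat\xi_j=\mu(s)+\Sigma^{1/2}\big(\sqrt h\,\zeta_0+\sqrt{1-h}\,\zeta_j\big),$$
where $\zeta_0,\dots,\zeta_M$ are independent standard Gaussian vectors. Put $F_x(\zeta_0):=\mathbb E[\hat V(x,s)\mid\zeta_0]$. Each scenario has the true conditional law, so $\mathbb EF_x=V(x,s)$.

The total variation distance between $\mathbb N(\sqrt h\,y,(1-h)I)$ and $\mathbb N(\sqrt h\,y',(1-h)I)$ is at most $\sqrt h\|y-y'\|$. Thus each $F_x$ is $\sqrt h$-Lipschitz. Gaussian concentration gives $\mathbb E\max_x|F_x-V|\le C\sqrt{hb}$. Comparison with an independent copy of $\zeta_0$ gives the alternative bound $\sqrt{2hR}$. Given $\zeta_0$, Hoeffding's inequality yields $\mathbb E\max_x|\hat V-F_x|\le C\sqrt{b/M}$. Hence
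$$\mathbb E\Big[\max_x|\hat V-V|\ \Big|\ X,s\Big]\le C\sqrt{h\min\{b,R\}}+C\sqrt{b/M}.$$
This also holds for $h>1/2$, since the left side is at most $1$.

Finally, $h=1/n+(s-\bar s)^\top S^{-1}(s-\bar s)$, where $S=\sum_i(s_i-\bar s)(s_i-\bar s)^\top$ is Wishart with $n-1$ degrees of freedom and is independent of $s-\bar s$. The formula for the inverse Wishart mean gives
$$\mathbb Eh=\frac1n+\Big(1+\frac1n\Big)\frac Q{n-Q-2}\le\frac{CQ}n.$$
Jensen's inequality and $M\ge n/2$ prove the first claim. The second follows from (6). ∎

## Appendix B: Proofs of Section 3

The proof of Proposition 3 uses three lemmas. Write $D:=pr$, and assume (4) in Lemmas 1 and 2.

**Lemma 1.** *For $\Delta,\Delta'\in\mathcal C$:*

*(a) The covariance of $\mathbb G_\Delta$ lies between $I/2$ and $2I$, and $z(\Delta)/z(\Delta')\le1.01$.*

*(b) Under $\mathbb G_\Delta$, every matrix $T$ satisfies $\mathbb E(u^\top Tv)^2\le C\lambda\|T\|_F^2$.*

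*(c) $\mathbb G_{\pm\Delta}(A(\Delta))\ge0.99$.*

*(d) The marginal law of $u$ is within total variation $0.01$ of $\mathbb N(0,I)$.*

**Proof.** Let $\delta_j$ be the singular values of $\Delta$. The definition of $\mathcal C$ gives
$$\Big|\sum_j\delta_j^2-\lambda\Big|\le\frac3{\sqrt\lambda},\qquad\sum_j\delta_j^4\le\frac2\lambda.$$
The precision matrix has eigenvalues among $1$ and $1\pm\delta_j$. Also, $2\log z(\Delta)=-\sum_j\log(1-\delta_j^2)$ differs from $\sum_j\delta_j^2$ by at most $\sum_j\delta_j^4$. This proves (a).

We have $\mathbb E[uv^\top]=(I-\Delta\Delta^\top)^{-1}\Delta$, whose squared Frobenius norm is at most $C\lambda$. By (a) and the variance formula for Gaussian quadratic forms, $\operatorname{Var}(u^\top Tv)\le4\|T\|_F^2$. This proves (b).

For $T=\Delta$, the mean is at least $\lambda-1$ and the variance is at most $4(\lambda+1)$. Thus $u^\top\Delta v\ge\lambda/2$ with probability $1-C/\lambda$. Each norm constraint fails with probability at most $e^{-p/7}$, by (a) and the chi-squared tail bound. The map $u\mapsto-u$ handles $\mathbb G_{-\Delta}$, proving (c).

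Finally, $u\sim\mathbb N(0,(I-\Delta\Delta^\top)^{-1})$. The relative entropy of $\mathbb N(0,I)$ with respect to this law is $\frac12\sum_j[-\delta_j^2-\log(1-\delta_j^2)]\le1/\lambda$. Pinsker's inequality gives (d). ∎

Regard $\phi_i:=u_iv_i^\top/\sqrt D$ as a vector in $\mathbb R^D$. Let $H_{ij}:=\langle\phi_i,\phi_j\rangle$, and let $H^\circ$ be $H$ with its diagonal set to zero.

**Lemma 2.** *For every $\boldsymbol\Delta\in\mathcal C^m$, the event*
$$\mathcal E:=\Big\{\|u_i\|^2\le4p\text{ and }\|v_i\|^2\le4r\text{ for all }i,\quad\|H^\circ\|\le\tfrac1{4\lambda}\Big\}$$
*has probability at least $0.99$. On $\mathcal E$, we have $\|H\|\le17$.*

**Proof.** The norm constraints fail with probability at most $2ne^{-p/7}\le0.005$. They imply $H_{ii}\le16$, which gives the last assertion.

We use Theorem I of Tropp (2015): if $Z=\sum_iZ_i$ is a sum of independent centered $d_1\times d_2$ random matrices and $d=d_1+d_2$, then
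$$\mathbb E\|Z\|^2\le C\log d\,\max\big\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\big\}+C\log^2d\ \mathbb E\max_i\|Z_i\|^2.\tag{7}$$

The $\phi_i$ are independent, and are centered because the signs are uniform. Lemma 1(b) gives $\mathbb E\phi_i\phi_i^\top\preceq C\lambda I/D$.

Put $q=\lceil\log r\rceil\le p$. The $L^{4q}$ norms of $\|u_i\|$ and $\|v_i\|$ are at most $C\sqrt p$ and $C\sqrt r$. For $i\ne j$, conditionally on $u_j$ and the component of observation $i$, the variable $u_i^\top u_j$ is centered Gaussian with variance at most $2\|u_j\|^2$. Its $L^{4q}$ norm is therefore at most $C\sqrt{qp}$, and that of $v_i^\top v_j$ is at most $C\sqrt{qr}$. Cauchy–Schwarz and $n^{2/q}\le C$ now give
$$\mathbb E\max_i\|\phi_i\|^2\le C,\qquad\mathbb E\max_{i\ne j}H_{ij}^2\le Cq^2/D.$$
Let $\Phi$ have rows $\phi_i^\top$. Since $\lambda n\le D$, applying (7) to its rows gives $\mathbb E\|\Phi\|^2\le Cq^2$.

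We now decouple the Gram matrix, as in Vershynin (2012). Let $P_I$ be the coordinate projection onto $I\subseteq[n]$. Then $H^\circ$ is four times the average of $P_IHP_{I^c}$ over all $I$. Fix $I$ and condition on $B=P_{I^c}\Phi$. Then
$$P_IHP_{I^c}=\sum_{i\in I}e_i(B\phi_i)^\top$$
is a sum of independent centered matrices. Its variance term in (7) is at most $C\lambda n\|B\|^2/D$, and each summand has squared norm at most $n\max_{i\ne j}H_{ij}^2$. Applying (7), taking expectations and using Jensen's inequality over $I$, we obtain
$$\mathbb E\|H^\circ\|^2\le\frac{Cn}D(\lambda q^3+q^4).$$
By (4) and Markov's inequality, $\Pr(\|H^\circ\|>1/(4\lambda))\le0.005$. ∎

**Lemma 3.** *Let $J$ be a symmetric $n\times n$ matrix with zero diagonal and $\|J\|\le1/4$. For each $i$, let $(w_{ik})_{k\le m}$ be a probability vector. Suppose that the vectors $y_i=\sigma_ie_{k_i}\in\mathbb R^m$, with $\sigma_i=\pm1$ and $k_i\in[m]$, have joint probabilities proportional to*
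$$\Big(\prod_iw_{ik_i}\Big)\exp\Big(\frac12\sum_{i,j}J_{ij}\,y_i^\top y_j\Big).\tag{8}$$
*Then $\mathbb E(\sum_ia_iy_{ik})^2\le3\sum_ia_i^2w_{ik}$ for all $a\in\mathbb R^n$ and $k\in[m]$.*

**Proof.** Condition on $k_1,\dots,k_n$ and let $I=\{i:k_i=k\}$. The signs in $I$ have probabilities proportional to $\exp(\sigma^\top B\sigma/2)$, where $B$ is the corresponding principal submatrix of $J$ with $1/4$ added to its diagonal. The eigenvalues of $B$ lie in $[0,1/2]$.

Let $\Psi(x)=\sum_{i\in I}\log\cosh x_i$ and let $\zeta$ be standard Gaussian. For $a\in\mathbb R^I$,
$$F(a):=2^{-|I|}\sum_\sigma e^{a^\top\sigma+\sigma^\top B\sigma/2}=\mathbb E\,e^{\Psi(a+B^{1/2}\zeta)}.$$
The function $\Psi(x)-\|x\|^2/2$ is concave. The quadratic form $\frac12\|a+B^{1/2}\zeta\|^2-\|a\|^2-\frac12\|\zeta\|^2$ is nonpositive, hence concave. It follows that
$$\Psi(a+B^{1/2}\zeta)-\|a\|^2-\tfrac12\|\zeta\|^2$$
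is jointly concave in $(a,\zeta)$. Marginals of log-concave functions are log-concave (Prékopa 1973), so $\log F(a)-\|a\|^2$ is concave. It is also even, and is therefore maximized at zero. Thus, for all $a\in\mathbb R^n$,
$$\mathbb E\Big[\exp\Big(\sum_ia_iy_{ik}\Big)\ \Big|\ k_1,\dots,k_n\Big]\le\exp\Big(\sum_{i:k_i=k}a_i^2\Big).\tag{9}$$
Expanding at zero and averaging gives $\mathbb E(\sum_ia_iy_{ik})^2\le2\sum_ia_i^2\Pr(k_i=k)$.

It remains to bound the label probabilities. Put $h_{ik}=\sum_jJ_{ij}y_{jk}$. By (8),
$$\Pr\big(k_i=k\mid(y_j)_{j\ne i}\big)=\frac{w_{ik}\cosh h_{ik}}{\sum_lw_{il}\cosh h_{il}}\le w_{ik}\cosh h_{ik}.$$
By (9), $\mathbb E\cosh h_{ik}\le\exp(\sum_jJ_{ij}^2)\le e^{1/16}$. Since $2e^{1/16}<3$, the claim follows. ∎

**Proof of Proposition 3.** Let $\Gamma$ be the law under which all entries of $\boldsymbol\Delta$ are independent $\mathbb N(0,\lambda/D)$ variables. Choose
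$$\Pi(d\boldsymbol\Delta)\ \propto\ \Big(\sum_kz(\Delta_k)\Big)^n\,\mathbf 1\{\boldsymbol\Delta\in\mathcal C^m\}\,\Gamma(d\boldsymbol\Delta).$$
The first factor cancels the normalizing constant in the likelihood. The posterior is therefore $\tilde\Pi$ conditioned on $\mathcal C^m$, where
$$\tilde\Pi(d\boldsymbol\Delta)\ \propto\ \prod_{i=1}^n\Big(\sum_{k,\sigma}w_k(t_i)\,e^{\sigma u_i^\top\Delta_kv_i}\Big)\Gamma(d\boldsymbol\Delta).$$
Expand the product and complete the square. Under $\tilde\Pi$, we obtain the representation
$$\Delta_k=\frac\lambda{\sqrt D}\sum_iy_{ik}\phi_i+\sqrt{\frac\lambda D}\,Z_k.\tag{10}$$
Here the $Z_k$ are independent standard Gaussian matrices, independent of $(y_i)$. The vectors $y_i=\sigma_ie_{k_i}$ have probabilities proportional to $\prod_iw_{k_i}(t_i)\exp(\frac\lambda2\sum_{i,j}H_{ij}y_i^\top y_j)$. Since $\|y_i\|=1$, the diagonal of $H$ contributes only a constant. This law is thus (8) with $J=\lambda H^\circ$, and Lemma 3 applies on $\mathcal E$.

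We next show that $\tilde\Pi(\mathcal C^m)\ge1/2$ on $\mathcal E$. For every value of $(y_i)$, the first term in (10) has squared Frobenius norm at most $17\lambda^2n/D\le1/(4\lambda^2)$. With probability at least $1-Cme^{-cr}\ge1/2$, all $k$ satisfy
$$\|Z_k\|\le3\sqrt r,\qquad\big|\|Z_k\|_F-\sqrt D\big|\le\sqrt r.$$
Because $3\sqrt{\lambda/p}\le1/(2\lambda)$, these inequalities imply $\Delta_k\in\mathcal C$. The same argument without the first term shows that $\Gamma(\mathcal C^m)>0$, so the prior is well defined.

Now fix $(u,v)$ satisfying the norm constraints. By (10),
$$u^\top\Delta_kv=\lambda\sum_ia_iy_{ik}+\chi,$$
where $\chi$ is centered Gaussian with variance at most $16\lambda$. If $|u^\top\Delta_kv|\ge\lambda/2$, one of the two terms has magnitude at least $\lambda/4$. Lemma 3, Markov's inequality and the Gaussian tail bound give
$$\tilde\Pi\big((u,v)\in A(\Delta_k)\big)\le48\sum_ia_i^2w_k(t_i)+2e^{-\lambda/512}.$$
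Conditioning on $\mathcal C^m$ at most doubles this probability, which proves (5). Finally, $a_i=\langle\phi_i,uv^\top/\sqrt D\rangle$, so $\|a\|^2\le16\|H\|\le272$. ∎

To obtain the factor $K$, we combine many blocks and let the context identify the block.

**Lemma 4.** *If $q\ge C\log(2G)$, there are centered Gaussians $\mathbb A_1,\dots,\mathbb A_G$ on $\mathbb R^q$, with covariances between $I$ and $2I$, and a map $\hat g:\mathbb R^q\to[G]$ such that $\mathbb A_g(\hat g\ne g)\le0.01$ for every $g$.*

**Proof.** The Gilbert–Varshamov bound provides $G$ words in $\{1,2\}^q$ at pairwise Hamming distance at least $q/4$. Use them as diagonal covariances. The Hellinger affinity of $\mathbb N(0,1)$ and $\mathbb N(0,2)$ is $\beta=(8/9)^{1/4}<1$. Maximum-likelihood decoding therefore errs with probability at most $G\beta^{q/4}\le0.01$. ∎

**Proof of Theorem 1.** Fix the universal constants
$$C_0=100(96\cdot272\cdot6+1),\qquad\tau=300C_0,\qquad\theta=\frac1{300\tau},\qquad\alpha=\theta^2.$$
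Take $m=\lambda=\lceil C_1\Lambda\rceil$, where $C_1$ is sufficiently large in terms of $\theta$. Set $p=r=\lfloor R/2\rfloor$ and $G=\lfloor K/(2m)\rfloor$, and let $n$ be the largest integer allowed by (4). With suitable constants in the theorem, (4) holds, $G\ge cK/\Lambda$, and $n\ge cR^2/\Lambda^8$. We may therefore assume that $N\le Gn/100$.

*Step 1: the mixture.* Let $f_k$ be the centered Gaussian density on $\mathbb R^m$ with independent coordinates, where coordinate $k$ has variance $\theta^2$ and the others have variance $1$. Draw $\boldsymbol\Delta^1,\dots,\boldsymbol\Delta^G$ independently from $\Pi$.

To generate an observation, draw $g$ uniformly from $[G]$. Then independently draw $o\sim\mathbb A_g$ and $(t,u,v)\sim\mathbb B_{\boldsymbol\Delta^g}$. Set $s=(o,t)$ and $\xi=(u,v)$, padding both with independent standard Gaussian coordinates that the losses ignore. By Lemma 1(a), this is a regular mixture with $2mG\le K$ centered components.

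Write $A_k^g=A(\Delta_k^g)$ and $S(t)=\{k:|t_k|\le3\theta\}$. From now on, $g$ and $k_*$ denote the block and label of the test observation. Lemmas 1(c) and 4 and the Gaussian tail bound give
$$\Pr(\hat g(o)\ne g)\le0.01,\qquad\Pr(k_*\notin S(t))\le0.01,\qquad\Pr(\xi\notin A^g_{k_*})\le0.01.\tag{11}$$
A standard normal variable lies in $[-3\theta,3\theta]$ with probability at most $2.4\theta$. Hence $\mathbb E|S(t)|\le1+2.4\theta m\le3\theta m$.

*Step 2: the forecast misses the relevant region.* We claim that
$$\Pr(\mathcal F)\ge0.95,\qquad\mathcal F:=\Big\{\sum_{k\in S(t)}\hat{\mathbb P}_s(A_k^g)\le C_0\theta\Big\}.\tag{12}$$

Condition on the blocks of all observations. By Markov's inequality, at most $n$ training observations belong to block $g$, except with probability $0.01$. In that case, draw additional observations so that there are exactly $n$, and call their $(t,u,v)$ parts $\mathcal D$. The forecast is a function of $\mathcal D$, the test variable $t$, and other variables that are jointly independent of $(\boldsymbol\Delta^g,\mathcal D,t)$. This is where loss-blindness is used.

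Given $\boldsymbol\Delta^g$, the variable $t$ is independent of $\mathcal D$. By Lemma 1(a), its law is within total variation $0.01$ of $m^{-1}\sum_kf_k$. At a cost of $0.01$ in probability, we may thus assume in this step that $t$ has the latter density and is independent of $(\boldsymbol\Delta^g,\mathcal D)$.

We have $w_k(t)=L(t_k)/\sum_jL(t_j)$, where
$$L(y):=\theta^{-1}\exp\big(-(\theta^{-2}-1)y^2/2\big).$$
This function takes values in $(0,1/\theta]$ and has mean $1$ under $\mathbb N(0,1)$. Given the labels of $t$ and $t_i$, all but at most two of the coordinate pairs $(t_k,t_{ik})$ are independent pairs of independent standard normals. The exceptional coordinates contribute at most $2/\theta\le0.1\theta m$ to either sum below. Hoeffding's inequality shows that
$$\sum_kL(t_{ik})\ge\frac m2,\qquad\sum_{k\in S(t)}L(t_{ik})\le3\theta m\qquad\text{for all }i\le n,\tag{13}$$
except with probability $2ne^{-c\theta^4m}\le0.01$. On (13), $\sum_{k\in S(t)}w_k(t_i)\le6\theta$ for every $i$.

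Condition on $\mathcal D$, $t$ and the forecast's other inputs, and suppose that $\mathcal E$ and (13) hold. Points that violate the norm constraints belong to no $A_k^g$. Integrating (5) against $\hat{\mathbb P}_s$ and summing over $k\in S(t)$, we find that the sum in (12) has conditional expectation at most
$$96\cdot272\cdot6\theta+4me^{-\lambda/512}\le\frac{C_0\theta}{100}.$$
By Markov's inequality, $\mathcal F$ fails with conditional probability at most $0.01$. The block count, the replacement of $t$, the event $\mathcal E$, the event (13) and this last step each cost at most $0.01$. This proves (12).

*Step 3: part (i).* Let $\mathcal X=\{0,1\}$ and
$$\ell(0,s,\xi)=0.9,\qquad\ell(1,s,\xi)=\mathbf 1\{\xi\notin A_s\},\tag{14}$$
where $A_s=\bigcup_{k\in S(t)}A_k^{\hat g(o)}$. By (11), always choosing $1$ has expected loss at most $0.03$.

With probability at least $0.94$, both $\mathcal F$ and $\hat g(o)=g$ hold. Then $\hat{\mathbb P}_s(A_s)\le C_0\theta<0.1$. Decision $1$ has expected loss greater than $0.9$ under the forecast, and hence under the worst case in (2). The method must choose $0$. Its expected regret, averaged over the prior, is at least $0.94\cdot0.9-0.03>4/5$. Some realization of the prior therefore gives the required instance.

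*Step 4: part (ii).* Let $\mathcal X$ consist of the pairs $(j,S)$ with $j\in[G]$, $S\subseteq[m]$ and $|S|\le m/\tau$. Then $\log_2|\mathcal X|\le C\Lambda$. Define the context-free loss by
$$2\,\ell((j,S),\xi)=\frac{\tau|S|}m+\mathbf 1\Big\{\xi\notin\bigcup_{k\in S}A_k^j\Big\}.$$
Consider the policy that chooses $(\hat g(o),S(t))$ when this is feasible and $(\hat g(o),\emptyset)$ otherwise. In the second case, $2\ell=1<\tau|S(t)|/m$. By (11), this policy satisfies $\mathbb E[2\ell]\le3\tau\theta+0.03=0.04$.

We first show that $\xi$ rarely belongs to the region of another label. Fix $(j,k)\ne(g,k_*)$ and write $\Delta'=\Delta_k^j$. The prior density and the mixture weights depend on $\Delta'$ only through its singular values. Given the test labels and $\xi$, its law is therefore invariant under left and right rotations. Consequently, $u^\top\Delta'v$ has the same law as
$$\|u\|\|v\|\,\frac{\zeta^\top\Delta'\zeta'}{\|\zeta\|\|\zeta'\|},$$
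where $\zeta,\zeta'$ are independent standard Gaussian vectors. Except with probability $2e^{-r/16}$, both have squared norm at least $r/2$. Under the norm constraints on $(u,v)$, the displayed quantity then has magnitude at most $8|\zeta^\top\Delta'\zeta'|$. For $|\gamma|\le1$,
$$\mathbb E\big[e^{\gamma\zeta^\top\Delta'\zeta'}\mid\Delta'\big]=z(\gamma\Delta')\le e^{2\gamma^2\lambda}.$$
Taking $\gamma=\pm1/64$ gives $\Pr(\xi\in A_k^j)\le2e^{-\lambda/2048}+2e^{-r/16}$. By a union bound over at most $K$ labels, $\xi$ lies in the region of another label with probability at most $0.01$.

Let $(g',S')$ be the plug-in decision. Suppose that $g'=g$ and $\mathcal F$ holds. Optimality against the feasible decision $(g,S'\setminus S(t))$ gives
$$\frac\tau m\,|S'\cap S(t)|\le\sum_{k\in S(t)}\hat{\mathbb P}_s(A_k^g)\le C_0\theta.$$
As in (13), $\sum_kL(t_k)\ge m/2$ except with probability $0.01$. Condition on the parameters, the data, the method's randomness, $s$ and $g$. On that event, each value of $k_*$ has probability at most $1.01\max_kw_k(t)\le3/(\theta m)$. Hence $k_*\in S'\cap S(t)$ has conditional probability at most $3C_0/\tau=0.01$.

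The chosen regions can therefore contain $\xi$ only in one of five cases:

- $\xi$ lies in another label's region, with probability at most $0.01$;
- $\mathcal F$ fails, with probability at most $0.05$;
- $\sum_kL(t_k)<m/2$, with probability at most $0.01$;
- $k_*\notin S(t)$, with probability at most $0.01$;
- none of these occurs, $g'=g$ and $k_*\in S'\cap S(t)$, with probability at most $0.01$.

Thus the plug-in method has $\mathbb E[2\ell]\ge0.91$. Its expected regret, averaged over the prior, is at least $(0.91-0.04)/2>2/5$. ∎

**Proof of Theorem 2.** Apply Proposition 3 with $m=1$, $p=Q$, $r=R$, $n=N$ and $\lambda$ a sufficiently large constant. The variable $t$ is now uninformative and can be dropped. The mixture is $\frac12\mathbb G_\Delta+\frac12\mathbb G_{-\Delta}$, and this time we set $s=u$ and $\xi=v$. Use the loss (14) with $A_s=\{v:(s,v)\in A(\Delta)\}$. By Lemma 1(c), always choosing $1$ has expected loss at most $0.01$.

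By Lemma 1(d), we may replace the test context by an independent standard Gaussian at a cost of $0.01$ in probability. The $v_i$ are independent centered Gaussians with a common covariance at most $2I$. With probability at least $0.97$, the event $\mathcal E$ holds together with
$$\max_i(s^\top u_i)^2\le Cp\log r,\qquad\Big\|\sum_iv_iv_i^\top\Big\|\le C(n+r).$$
For every $v$ with $\|v\|^2\le4r$, these bounds imply
$$\sum_ia_i^2\le C\log r\,\Big(\frac n{pr}+\frac1p\Big).$$
With suitable constants in the theorem, the right side of (5) is then at most $0.001$. Integrate (5) against the forecast and apply Markov's inequality. This shows that $\hat{\mathbb P}_s(A_s)<0.1$ with overall probability at least $0.95$. On that event the method chooses $0$, so its average regret is at least $0.95\cdot0.9-0.01>4/5$. ∎

## Appendix C: Proofs of Section 4

**Proof of Theorem 3.** Almost surely, every set $I_k$ has a design matrix of full column rank, so all candidates are well defined. Let $f_k$ now denote the context density of component $k$, and let $V_k$ be its conditional expected loss. Then $W=\sum_k\omega_kf_kV_k$.

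Generate the data by first drawing the labels and then reading observations from an independent infinite stream for each component. Call component $k$ *good* if both of the following hold:

- It appears at least $n$ times among the first $N_1$ observations.
- After standardization by the sample mean and covariance of its first $n$ contexts, its context law has mean of norm at most $1$ and covariance between $I/2$ and $2I$.

If $\omega_k\ge\eta/K$, the expected count is at least $8n$, so the first condition fails with probability at most $e^{-n}$. Since $n\ge CQ$, the second fails with probability at most $Ce^{-cn}$. The lighter components have total weight at most $\eta$. The expected total weight of the components that are not good is therefore at most $2\eta$.

Consider the following candidate. For each good component, it uses the first $n$ observations from that component, a net element giving $\|\hat f_k-f_k\|_1\le2\eta$, and the weight $\omega_k$ rounded down to the grid. All other weights are zero. Since $0\le\hat V_k\le1$,
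$$|\hat\omega_k\hat f_k\hat V_k-\omega_kf_kV_k|\le|\hat\omega_k-\omega_k|\hat f_k+\omega_k|\hat f_k-f_k|+\omega_kf_k|\hat V_k-V_k|.$$
The first $n$ elements of each stream are independent Gaussian observations. Proposition 2 gives $\mathbb E\int f_k\max_x|\hat V_k-V_k|\,ds\le\eta$, and restricting to the event that $k$ is good can only decrease this expectation. By (6), the candidate has expected regret at most $2(2\eta+\eta+2\eta+\eta)=12\eta$.

The list $\mathcal L$ of candidate policies is independent of the last $N-N_1$ observations, and
$$\log|\mathcal L|\le K\Big(n\log N_1+CQ^2\log\frac{2Q}\eta+\log\Big(1+\frac K\eta\Big)\Big).$$
By Hoeffding's inequality, Step 5 adds at most $\sqrt{2\log(2|\mathcal L|)/(N-N_1)}$ to the expected regret of the best candidate. The stated sample size makes this at most $\eta$. Taking $\eta=\epsilon/13$ completes the proof. ∎

**Proof of Theorem 4.** One construction gives all three terms. Let $G=\lfloor K/2\rfloor$ and $\delta=13\epsilon\le1/4$. For dimensions $p,r$ specified below, draw independent uniform sign matrices $E_g\in\{\pm1\}^{r\times p}$. Set $\Theta_g=\delta E_g/\sqrt{pr}$, so that $\|\Theta_g\|_F=\delta$.

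To generate an observation, draw $g\in[G]$ and $\sigma\in\{\pm1\}$ uniformly. Then independently draw
$$o\sim\mathbb A_g,\qquad y\sim\mathbb N(\sigma,1),\qquad u\sim\mathbb N(0,I_p),\qquad\zeta\sim\mathbb N(0,I_r),$$
and put $v=\sigma\Theta_gu+\zeta$. The context contains $o$, which uses at most $Q/2$ coordinates, and the outcome contains $y$. Unused coordinates are independent standard Gaussians. The mixture is regular.

The loss is $(1-\operatorname{sign}(y)\psi)/2$, where $\psi$ is given by one of the rows below. Signs of vectors are taken coordinatewise, with $\operatorname{sign}(0)=1$.

| Also in $s$ | Also in $\xi$ | Dimensions | $\mathcal X$ | $\psi$ |
|---|---|---|---|---|
| $u,v$ | none | $p=r=\lfloor Q/4\rfloor$ | $\{\pm1\}$ | $x$ |
| $u$ | $v$ | $p=\lfloor Q/4\rfloor$, $r=\min\{b,R-1\}$ | $\{\pm1\}^r$ | $\operatorname{sign}(x^\top v)$ |
| none | $u,v$ | $p=r=\lfloor\min\{\sqrt b,(R-1)/2\}\rfloor$ | $\{\pm1\}^{r\times p}$ | $\operatorname{sign}(\operatorname{sign}(xu)^\top v)$ |

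The last two rows are needed only when $R\ge3$, since otherwise the term $Q^2$ dominates. In every row, the loss is context-free and does not depend on the unknown matrices. Its expectation is $(1-\kappa\,\mathbb E[\sigma\psi])/2$, where $\kappa=\Pr(|\mathbb N(0,1)|\le1)>2/3$. It suffices to show that the average regret exceeds $\epsilon$ when $N\le Gpr/(100\delta^2)$.

For a function $\psi(u,v)\in[-1,1]$, put $T_\psi=\mathbb E_0[\psi(u,v)vu^\top]$, where $u,v$ are independent standard Gaussians under $\mathbb E_0$. Bessel's inequality gives $\|T_\psi\|_F\le1$. For the standard Gaussian density $\varphi$, Taylor's formula gives
$$\int\big|\varphi(v-\mu)-(1+\mu^\top v)\varphi(v)\big|\,dv\le\frac{\|\mu\|^2}2.$$
Therefore, within block $g$,
$$\big|\mathbb E[\sigma\psi]-\langle\Theta_g,T_\psi\rangle\big|\le\delta^2/2.\tag{15}$$

In each row of the table, a policy that knows the matrices can implement $\psi=\operatorname{sign}(\operatorname{sign}(E_{\hat g(o)}u)^\top v)$. When $\hat g(o)=g$,
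$$\langle\Theta_g,T_\psi\rangle=\sqrt{\frac2{\pi r}}\ \mathbb E\|\Theta_gu\|_1=\frac{2\delta}\pi.$$
Otherwise the inner product is at least $-\delta$. By Lemma 4 and (15), this policy has $\mathbb E[\sigma\psi]\ge0.6\delta-\delta^2/2$.

Now consider any method, and reveal to it the blocks and signs of all training observations. If $N_g$ of them belong to block $g$, comparison with the model $\Theta_g=0$ bounds the mutual information between $E_g$ and the data by $N_g\delta^2/2$. The entries of $E_g$ are independent, so their individual mutual informations with the data sum to at most this amount. Pinsker's inequality, applied to each entry, and $\mathbb EN_g=N/G$ give
$$\mathbb E\big\|\mathbb E[\Theta_g\mid\text{data}]\big\|_F^2\le\frac{\delta^2}{pr}\cdot\frac{N\delta^2}G\le\frac{\delta^2}{100}.$$
The method's function $\psi$ depends on $\Theta_g$ only through the data. By (15) and $\|T_\psi\|_F\le1$, it has $\mathbb E[\sigma\psi]\le0.1\delta+\delta^2/2$. Its average regret is thus at least
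$$\frac\kappa2\Big(\frac\delta2-\delta^2\Big)\ge\frac\delta{12}>\epsilon.$$
Choosing the row with the largest value of $pr$ proves the theorem. ∎

**Proof of Corollary 1.** Theorems 1 and 4 give the lower bounds $cKR^2/\Lambda^9$ and $cKQ^2$ on $N_{\rm seq}$, and Proposition 1 gives the upper bound. For $N_{\rm all}$, combine Theorem 4 with Theorem 3 when $b\le R^2$, and with Proposition 1 when $b>R^2$. The last assertion follows directly from Theorems 1 and 3. ∎
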